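\documentclass[pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp finite-time and finite-bath corrections to the generalized Zurek bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Zurek bound says that the heat and noise of an individual computation $x\to y$ must together cover $\kappa$, the Kolmogorov complexity of $x$ given $y$ and the protocol. The protocols proposed to approach it are quasistatic and use a nearly ideal bath. We determine how far the bound can be strengthened when either idealization is dropped. For finite classical or quantum systems with computable Markovian dynamics and local detailed balance, we prove an algorithmic speed limit. It allows free reversible logic, is independent of the dimension, and involves time only through $N$, the time-integrated coupling to the bath. When $\kappa$ is proportional to $N$ and the noise is $o(N)$, it gives $\beta Q\ge\kappa+\kappa^2/(C_*N)-o(N)$ and $\kappa\le s_*N+o(N)$ in nats, with optimal constants $C_*=0.439\ldots$ and $s_*=0.278\ldots$. More generally, we find the exact asymptotic tradeoff between heat, noise, $N$, and the conditional complexities in both directions. Classical protocols of logarithmic complexity attain it on suitable inputs and outputs. We also derive a corresponding bound for any computable unitary interaction with a finite bath. It is asymptotically exact when the bath consists of identical independent units.
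\end{abstract}

\maketitle

\section{Introduction}

Discarding information generates heat. Landauer's principle expresses this for an ensemble of inputs \cite{landauer}. Zurek proposed a version for a single computation $x\to y$, in which the discarded information is measured by the conditional Kolmogorov complexity of $x$ given $y$ \cite{zurek}. Kolchinsky derived such a bound from Hamiltonian dynamics and extended it to noisy and quantum processes \cite{kolchinsky}. With information measured in nats, his result reads
\begin{equation}
\beta Q(x\to y)+\ln\frac1{p(y|x)}+O(1)\ge K(x|y,\PP^*).\label{eq:old}
\end{equation}
Here $Q(x\to y)$ is the mean heat conditioned on the input and output, the second term is the noise, and $\PP^*$ is a shortest description of the protocol.

Neither the duration of the process nor the size of the bath appears in (\ref{eq:old}). The protocols proposed in Ref.~\cite{kolchinsky} to approach it are quasistatic and use a nearly ideal bath, and that paper asks whether thermodynamic speed limits \cite{sfs} have algorithmic counterparts. The usual speed limits cannot simply be transcribed, because they constrain the motion of a probability distribution. An individual computation has no input distribution, its reversible gates move the state at no cost, and its heat is conditioned on an output that may be very unlikely.

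In this paper we derive an algorithmic speed limit and show that it is asymptotically the best possible. We consider finite Markovian systems with local detailed balance, and measure time by the \emph{contact} $N$. For one bit coupled to the bath, $N$ is the duration in units of the relaxation time. Write $\kappa=K(x|y,\PP^*)$. If $\kappa$ grows in proportion to $N$ and the noise is $o(N)$, our result implies
\begin{equation}
\beta Q(x\to y)\ge\kappa+\frac{\kappa^2}{C_*N}-o(N),\qquad \kappa\le s_*N+o(N),\label{eq:intro}
\end{equation}
where
\begin{equation}
C_*=\max_m\frac{m^2}{\cosh^2m}=0.4392\ldots,\qquad s_*=\max_a\frac{a}{1+e^a}=0.2784\ldots.
\end{equation}
Neither constant can be improved. Both inequalities come from a two-parameter family of nonasymptotic bounds that contains (\ref{eq:old}) and holds for any amount of noise. To leading order in $N$, this family describes exactly which combinations of heat, noise, and conditional complexity can occur. The same method gives a finite-bath correction within the Hamiltonian model of Ref.~\cite{kolchinsky}, which is asymptotically exact for baths of identical independent units.

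The proof of (\ref{eq:old}) uses the time-reversed process as a code for $x$ given $y$. We instead construct two codes together, one for $x$ given $y$ and one for $y$ given $x$, by factorizing the generating function of the heat. The loss in this factorization is an operator norm, which we bound in terms of the contact or the spectrum of the bath.

Section~\ref{sec:setup} describes the setup and Sec.~\ref{sec:results} states the results. Examples, prior work, and limitations are covered in Secs.~\ref{sec:examples}--\ref{sec:discussion}. The bounds are derived in Appendix~\ref{app:bounds} and their achievability in Appendix~\ref{app:achieve}.

\section{Preliminaries}\label{sec:setup}

\subsection{Physical setup}

The system has an orthonormal basis $\{|x\rangle\}$ indexed by a finite set $\mathcal A$ of binary strings. It includes all workspace and may be arbitrarily large. It is prepared in $|x\rangle$, driven while coupled to a bath at inverse temperature $\beta$, and measured in the same basis with outcome $y$. We consider two kinds of protocol.

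A \emph{Markovian protocol} consists of finitely many instantaneous unitaries on the system, interleaved with the evolution
\begin{equation}
\dot\rho=-i[H,\rho]+\sum_k\Big(f(-b_k)\mathcal D[A_k]\rho+f(b_k)\mathcal D[A_k^\dagger]\rho\Big),\qquad f(b)=\frac1{1+e^b},\label{eq:lindblad}
\end{equation}
where $\mathcal D[A]\rho=A\rho A^\dagger-\frac12\{A^\dagger A,\rho\}$. The sum is finite, and $H$, $A_k$, and $b_k\in\mathbb R$ are bounded, piecewise continuous functions of $t\in[0,\tau]$. A jump $A_k$ delivers heat $b_k/\beta$ to the bath, and a jump $A_k^\dagger$ withdraws the same amount. This is the general Lindblad equation with local detailed balance \cite{fss}. We say that the protocol has \emph{contact at most $N$} if
\begin{equation}
\int_0^\tau\Gamma(t)\,dt\le N,\qquad\Gamma=\Big\Vert\sum_k\big(A_k^\dagger A_k+A_kA_k^\dagger\big)\Big\Vert_\infty.\label{eq:contact}
\end{equation}
The Hamiltonian and the unitaries do not contribute to $N$.

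For a classical jump process with rates $w$, we have $\Gamma=\max_x\sum_{x'}(w_{x\to x'}+w_{x'\to x})$. Thus $n$ spins that flip one at a time with relaxation rate $\gamma$ have contact at most $n\gamma\tau$, however they interact. The same holds for $n$ locally damped qubits.

A \emph{finite-bath protocol} is a protocol of Ref.~\cite{kolchinsky} whose bath has finitely many energy eigenstates $|c\rangle$. The initial bath state is drawn from the Gibbs distribution $\pi_c\propto e^{-\beta\epsilon_c}$, and an arbitrary joint unitary $U$ is applied. The final state $|y,c'\rangle$ is found with probability $p(y,c'|x,c)=|\langle y,c'|U|x,c\rangle|^2$, and the heat is $\epsilon_{c'}-\epsilon_c$.

In either model, let $p(y|x)$ be the probability of output $y$, and let $\hat Q$ be the heat of a single run. For $p(y|x)>0$, we write $\langle\cdot\rangle_{x\to y}$ for the average conditioned on input and output, so that $Q(x\to y)=\langle\hat Q\rangle_{x\to y}$. We define
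\[
q=\beta Q(x\to y),\qquad\nu=\ln\frac1{p(y|x)},\qquad M_\theta(y|x)=p(y|x)\big\langle e^{-\theta\beta\hat Q}\big\rangle_{x\to y},
\]
with $M_\theta(y|x)=0$ when $p(y|x)=0$. Jensen's inequality gives
\begin{equation}
M_\theta(y|x)\ge e^{-\nu-\theta q}.\label{eq:jensen}
\end{equation}

\subsection{Computability and description of the protocol}

All protocols are assumed to be computable. By this we mean that some program lists $\mathcal A$ and computes $M_\theta(y|x)$ to any precision for rational $\theta$. The program also supplies a rational bound $N$ on the contact in the Markovian case, and the vector $\pi$ in the finite-bath case. We write $\PP^*$ for a shortest such program and $K(\PP)$ for its length. The lower bounds remain valid if any other such program is used in place of $\PP^*$.

Throughout, $K$ is prefix Kolmogorov complexity \cite{livitanyi} in nats, that is, $\ln2$ times the length in bits. We abbreviate
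\[
\kappa=K(x|y,\PP^*),\qquad\kappa'=K(y|x,\PP^*).
\]
These are the amounts of algorithmic information lost and gained in the computation. In our lower bounds, $O(1)$ depends only on the universal computer. As in Ref.~\cite{kolchinsky}, one may replace $\kappa$ and $\kappa'$ by $K(x|y)$ and $K(y|x)$ at the price of adding $K(\PP)$ to $\nu$.

\section{Main results}\label{sec:results}

\subsection{Algorithmic speed limit}

Our first result involves one universal function,
\begin{equation}
g(\lambda,\theta)=\sup_{a,b\in\mathbb R}G_{\lambda\theta}(a,b),\qquad
G_{\lambda\theta}(a,b)=f(a)f(-b)\big(e^{\lambda a-\theta b}-1\big)+f(-a)f(b)\big(e^{\theta b-\lambda a}-1\big).\label{eq:g}
\end{equation}
On the unit square it lies between $0$ and $1$, and it vanishes when $\lambda=\theta$.

\begin{theorem}\label{thm:main}
Consider a Markovian protocol with contact at most $N$, and any $x,y$ with $p(y|x)>0$. For all rational $\lambda,\theta\in[0,1]$,
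\begin{equation}
\theta q+\nu+Ng(\lambda,\theta)+K(\lambda,\theta)+O(1)\ge\lambda\kappa+(1-\lambda)\kappa'.\label{eq:main}
\end{equation}
The inequality holds for all real $\lambda,\theta\in[0,1]$ if $K(\lambda,\theta)+O(1)$ is replaced by $\eta=4\ln(2+N+|q|+\nu)+O(1)$.
\end{theorem}

The corner $\lambda=\theta=1$ is (\ref{eq:old}), and the corner $\lambda=\theta=0$ is the coding bound $\nu+O(1)\ge\kappa'$. The off-diagonal inequalities are the new ones. They show that, when $\kappa-\kappa'$ is large, the two corner bounds cannot both be nearly tight unless the contact is large. Denote the slack in the corner bounds by
\[
\delta_{\rm f}=\nu+\eta-\kappa'\ge0,\qquad\delta_{\rm r}=q+\nu+\eta-\kappa\ge0.
\]

\begin{corollary}\label{cor:closed}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}
\kappa-\kappa'\le\big(\sqrt{\delta_{\rm f}}+\sqrt{\delta_{\rm r}}\big)\big(\sqrt{C_*N}+\sqrt{\delta_{\rm f}}\big).\label{eq:closed}
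\end{equation}
Moreover, with $\hat\nu=\nu+\eta$ and $(u)_+=\max\{u,0\}$,
\begin{equation}
q+\hat\nu\ge\kappa+\left(\frac{\kappa}{\sqrt{C_*N}+\sqrt{\hat\nu}}-\sqrt{\hat\nu}\right)_+^2.\label{eq:zurek}
\end{equation}
\end{corollary}

Inequality (\ref{eq:zurek}) is the generalized Zurek bound with an explicit finite-time term. For instance, if the noise and the slack in (\ref{eq:old}) are both $O(\ln\kappa)$, it requires a contact of order at least $\kappa^2/\ln\kappa$.

There is also an integral form. For every fixed input $x$ and rational $\lambda,\theta\in[0,1]$, the average over outputs and heat obeys
\begin{equation}
\Big\langle e^{\lambda[K(x|\PP^*)-K(y|\PP^*)]-\theta\beta\hat Q}\Big\rangle\le e^{Ng(\lambda,\theta)+K(\lambda,\theta)+O(1)}.\label{eq:integral}
\end{equation}

\subsection{The exact tradeoff}

Our second result is that the family (\ref{eq:main}) is complete to leading order in $N$. Call a tuple $(\bar\kappa,\bar\kappa',\bar q,\bar\nu)$ with $\bar\kappa,\bar\kappa'\ge0$ \emph{achievable} if, for every $\eps>0$ and all large integers $N$, some Markovian protocol with contact at most $N$ and some $x,y$ satisfy
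\begin{equation}
\kappa\ge(\bar\kappa-\eps)N,\qquad\kappa'\ge(\bar\kappa'-\eps)N,\qquad q\le(\bar q+\eps)N,\qquad\nu\le(\bar\nu+\eps)N.\label{eq:achievable}
\end{equation}
Call a sequence of such protocols \emph{elementary} if each acts on $O(N)$ bits, has $K(\PP)=O(\ln N)$, and uses only permutations of strings and relaxations of one bit at a time. The implied constants may depend on the tuple and on $\eps$.

\begin{theorem}\label{thm:region}
A tuple is achievable if and only if
\begin{equation}
\theta\bar q+\bar\nu+g(\lambda,\theta)\ge\lambda\bar\kappa+(1-\lambda)\bar\kappa'\qquad\text{for all }\lambda,\theta\in[0,1].\label{eq:region}
\end{equation}
Every achievable tuple is achieved by elementary protocols.
\end{theorem}

In particular, coherence, entanglement, and collective coupling to the bath do not enlarge the achievable region at fixed contact.

For reliable computations the tradeoff reduces to a single curve. Define
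\begin{equation}
g_0(\lambda,\theta)=\sup_{a,b\in\mathbb R}\,[f(a)-f(b)](\lambda a-\theta b),\qquad\Phi(s)=\sup_{\lambda\ge0}\,[\lambda s-g_0(\lambda,1)].\label{eq:phi}
\end{equation}

\begin{theorem}\label{thm:erase}
Let $s>0$.

(a) Suppose that a sequence of computations by Markovian protocols has $N\to\infty$, $\nu=o(N)$, and $\liminf\kappa/N\ge s$. Then $s\le s_*$ and $\liminf q/N\ge\Phi(s)$.

(b) Let $s<s_*$ and $\eps>0$. For large $N$, there are elementary protocols with contact at most $N$ that map every string of $\lceil sN/\ln2\rceil$ bits, padded with zeros, to the all-zero string with probability $1-o(1)$ and with $q\le(\Phi(s)+\eps)N$.

(c) $\Phi(s)\ge s+s^2/C_*$, and $\Phi(s)=s+s^2/C_*+O(s^3)$ as $s\to0$.
\end{theorem}

Most inputs in (b) have $\kappa\ge sN-O(1)$, by counting. The theorem therefore gives (\ref{eq:intro}) and shows that both constants are optimal.

\subsection{Finite heat baths}

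Our last result concerns the other idealization. It requires neither weak coupling nor the Markov property. For a Gibbs distribution $\pi$, let
\[
\Delta_\pi(\lambda,\theta)=\lambda\ln\sum_c\pi_c^{\theta/\lambda}+(1-\lambda)\ln\sum_c\pi_c^{(1-\theta)/(1-\lambda)}.
\]
This function vanishes when $\lambda=\theta$, and it is additive over independent baths. Write $S$ for Shannon entropy and $E(\rho)=-\sum_c\rho_c\ln\pi_c$, which is $\beta$ times the mean energy plus a constant.

\begin{theorem}\label{thm:bath}
(a) For every finite-bath protocol, all $x,y$ with $p(y|x)>0$, and all rational $0<\lambda<1$ and $\theta\ge0$,
\begin{equation}
\theta q+\nu+\Delta_\pi(\lambda,\theta)+K(\lambda,\theta)+O(1)\ge\lambda\kappa+(1-\lambda)\kappa'.\label{eq:bath}
\end{equation}

(b) Let the bath consist of $N$ independent copies of a finite unit with computable Gibbs distribution $\pi$. Define achievability by (\ref{eq:achievable}), using finite-bath protocols with this bath. A tuple is achievable if and only if
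\begin{equation}
\theta\bar q+\bar\nu+\Delta_\pi(\lambda,\theta)\ge\lambda\bar\kappa+(1-\lambda)\bar\kappa'\qquad\text{for all }0<\lambda<1,\ \theta\ge0.\label{eq:bathdual}
\end{equation}
Equivalently, there are distributions $\rho,\sigma$ on the states of one unit such that
\begin{equation}
\bar q\ge E(\sigma)-E(\rho),\qquad\bar\nu\ge E(\rho)+\max\{\bar\kappa-S(\sigma),\,\bar\kappa'-S(\rho)\}.\label{eq:bathprimal}
\end{equation}
Protocols with $K(\PP)=O(\ln N)$ suffice.
\end{theorem}

When $\bar\nu=\bar\kappa'=0$, condition (\ref{eq:bathprimal}) forces $\rho=\pi$ and $S(\sigma)\ge S(\pi)+\bar\kappa$. To leading order, the minimal heat is then the least energy that raises the entropy of the bath by $\kappa$.

\section{Examples}\label{sec:examples}

\subsection{Example 1: Erasure with a deadline}

Consider erasing an incompressible string of $n\to\infty$ bits in a fixed time $\tau$, with noise and protocol complexity $o(n)$. Suppose that $n$ bits are coupled to the bath, each with relaxation rate $\gamma$, and that any number of uncoupled ancillas is available. Then $\kappa=n\ln2-o(n)$ and $N=n\gamma\tau$. By Theorem~\ref{thm:erase}, the task is impossible at any heat if $\gamma\tau<(\ln2)/s_*\approx2.49$. Otherwise,
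\begin{equation}
\frac{\beta Q}{n}\ge\ln2+\frac{(\ln2)^2}{C_*\gamma\tau}-o(1),\qquad\frac{(\ln2)^2}{C_*}\approx1.09.
\end{equation}

Optimal slow erasure of each bit separately has an excess heat of $\pi^2/(4\gamma\tau)\approx2.47/(\gamma\tau)$ per bit \cite{rolandi}. In the slow limit and at equal contact, joint processing can therefore reduce the excess heat by a factor of about $2.26$, and no more.

\subsection{Example 2: Global reset}

The contact counts the rates into a state as well as the rates out of it. To see why this is needed, let every nonzero $n$-bit string jump to $0^n$ at rate $1$, with reverse rate $\eps2^{-n}$. Run the process for time $\ln(1/\eps)$, with $\eps\le1/4$ fixed.

Lumping the nonzero strings into one state gives $p(0^n|x)\ge1-2\eps$. For $x\ne0^n$, the heat is $q=n\ln2+\ln(1/\eps)$. Most inputs thus attain (\ref{eq:old}) to within a constant, although every escape rate is at most $1$ and the duration does not depend on $n$. Consequently, (\ref{eq:zurek}) would be false with $N$ replaced by the integrated escape rate, or by the mean number of jumps used in ensemble speed limits \cite{sfs}. The contact of this protocol is of order $2^n$.

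\section{Relation to prior work}\label{sec:prior}

The closest results are (\ref{eq:old}), its deterministic predecessor \cite{kw}, and the algorithmic fluctuation inequalities of Ebtekar and Hutter \cite{eh}. Their form of Landauer's principle corresponds to $\lambda=\theta=1$ in (\ref{eq:integral}). Merhav has determined the erasure cost of individual sequences for finite-state engines \cite{merhav}, where the restriction is on the logic. To our knowledge, no earlier algorithmic bound contains a penalty for speed or for a small bath.

There are many finite-time Landauer bounds for ensembles \cite{sfs,proesmans,zhen,vs22,vs23}, including recent ones with quantum feedback \cite{lhbv}. Their correction terms are set by the initial and final distributions. Speed limits for single trajectories have been obtained from the stochastic Fisher information \cite{sfi}, which is also defined through an ensemble. Ensemble corrections for finite baths were derived in Refs.~\cite{rw,tsl,lp}. The noiseless case of Theorem~\ref{thm:bath}(b) is the algorithmic counterpart of the bound of Timpanaro, Santos, and Landi \cite{tsl}.

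Our constants are familiar from the theory of two-level thermal machines. The number $C_*$ is the peak heat capacity of a two-level system. Abiuso and Perarnau-Llobet showed that heat capacity governs the best ratio of squared entropy change to dissipation, for slow driving with one relaxation time \cite{ap}. Erdman et al.\ showed that rapid small cycles maximize the power of two-level machines \cite{erdman}, and $g_0$ is a limiting case of their formula for that power. Our construction uses such small cycles and alternates them with compression, as in algorithmic cooling \cite{boykin}. What is new is that these two-level quantities bound individual computations on systems of any size, together with the exact extension to noisy computations.

Collective protocols can make the excess heat of erasure subextensive \cite{rolandi,lhzh}. There is no conflict with Example~1, because those models use a common relaxation time or a collective coupling, and do not keep the contact per bit fixed.

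Several proof ingredients are standard. Lemma~\ref{lem:factor} is the matrix case of the converse to Schur's test \cite{gagliardo}. Differentiating a norm along an evolution is the basic step in hypercontractivity \cite{gross}. Passing to the instantaneous eigenbasis is used for quantum speed limits in Ref.~\cite{fss}. The cost $\psi$ of atypical jump counts in Appendix~\ref{app:achieve} is the usual Poisson rate function \cite{mn}.

\section{Discussion}\label{sec:discussion}

The generalized Zurek bound is one corner of a family of inequalities. The rest of the family becomes relevant when the contact or the bath is limited, and in both settings studied here it gives the full asymptotic tradeoff.

The sense in which these bounds are tight should be kept in mind. Achievability holds to leading order in $N$, and for suitable pairs $(x,y)$ rather than for every pair with the given complexities. Our Markovian constructions also treat reversible logic as free and instantaneous. Restricting the logic preserves the lower bounds, but may raise the attainable cost.

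It remains open to find the subleading terms, and to obtain a speed limit for non-Markovian baths with bounded coupling. We have not addressed the algorithmic uncertainty relations that were also suggested in Ref.~\cite{kolchinsky}.

\appendix

\section{DERIVATION OF THE BOUNDS}\label{app:bounds}

\subsection{From a norm bound to two codes}

\begin{lemma}\label{lem:factor}
Let $M(y|x)\ge0$ be a finite matrix and $0<\lambda<1$. Suppose that, for all probability distributions $\mu$ and $\mu'$,
\begin{equation}
\sum_{x,y}\mu(x)^{1-\lambda}\mu'(y)^\lambda M(y|x)\le e^B.\label{eq:norm}
\end{equation}
Then there are conditional distributions $F(y|x)$ and $R(x|y)$ such that
\begin{equation}
M(y|x)\le e^BF(y|x)^{1-\lambda}R(x|y)^\lambda\qquad\text{for all }x,y.\label{eq:factor}
\end{equation}
\end{lemma}

\begin{proof}
First suppose that all entries of $M$ are positive. Let $(\mu,\mu')$ maximize the left side of (\ref{eq:norm}), with value $C\le e^B$. Put $v(x)=\sum_y\mu'(y)^\lambda M(y|x)>0$. Since $\mu$ maximizes $\sum_x\mu(x)^{1-\lambda}v(x)$, the equality case of H\"older's inequality gives $\mu\propto v^{1/\lambda}$. Hence $\mu>0$ and $\mu(x)^{1-\lambda}v(x)=C\mu(x)$.

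The same argument applies to $\mu'$. Thus $P(x,y)=\mu(x)^{1-\lambda}\mu'(y)^\lambda M(y|x)/C$ is a joint distribution with marginals $\mu$ and $\mu'$. Its conditionals $F=P/\mu$ and $R=P/\mu'$ satisfy $M=CF^{1-\lambda}R^\lambda$.

For general $M$, add $\eps$ to every entry and let $\eps\to0$ along a subsequence on which $F$ and $R$ converge. The maximum $C$ is continuous in $M$.
\end{proof}

\begin{lemma}\label{lem:code}
Let $\lambda\in[0,1]$ and $\theta$ be rational, and suppose that $M_\theta$ satisfies (\ref{eq:factor}), with the convention $0^0=1$. Suppose that a fixed algorithm approximates $B$ from below, given $(\PP^*,\lambda,\theta)$. Then
\[
\lambda\kappa+(1-\lambda)\kappa'\le\theta q+\nu+B+K(\lambda,\theta)+O(1).
\]
\end{lemma}

\begin{proof}
There are strictly positive rational conditional distributions $\tilde F\ge\frac23F$ and $\tilde R\ge\frac23R$. They satisfy the finitely many strict inequalities
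\begin{equation}
M_\theta(y|x)<2e^B\tilde F(y|x)^{1-\lambda}\tilde R(x|y)^\lambda.\label{eq:rational}
\end{equation}
For any positive rational pair that satisfies (\ref{eq:rational}), this fact can be verified in finite time. A parallel search therefore computes one such pair from $(\PP^*,\lambda,\theta)$. Shannon--Fano coding with that pair gives
\[
\kappa\le-\ln\tilde R(x|y)+K(\lambda,\theta)+O(1),\qquad\kappa'\le-\ln\tilde F(y|x)+K(\lambda,\theta)+O(1).
\]
Average these with weights $\lambda$ and $1-\lambda$, and apply (\ref{eq:rational}) and (\ref{eq:jensen}).
\end{proof}

\subsection{Properties of $g$}

\begin{lemma}\label{lem:g}
(a) The function $g$ is convex. It satisfies $0\le g\le1$ on $[0,1]^2$ and equals $+\infty$ elsewhere.

(b) For $\lambda,\theta\in[0,1]$, we have $g(1-\lambda,1-\theta)=g(\lambda,\theta)$ and $g(\lambda,\lambda)=0$.

(c) For $0<\theta\le\lambda<1$,
\[
g(\lambda,\theta)\le\frac{C_*(\lambda-\theta)^2}{4\theta(1-\lambda)}.
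\]

(d) If $0\le\lambda,\theta\le t\le1/2$, then $g_0(\lambda,\theta)\le g(\lambda,\theta)\le g_0(\lambda,\theta)+3t^2$.
\end{lemma}

\begin{proof}
Write $G=G_{\lambda\theta}(a,b)$, and note that $G$ is unchanged under $(a,b)\to(-a,-b)$.

(a) Each $G$ is convex in $(\lambda,\theta)$, and $G_{\lambda\theta}(0,0)=0$. On the square, $f(a)e^{\lambda a}=f(a)^{1-\lambda}f(-a)^\lambda$, and likewise $f(\pm b)e^{\pm\theta b}\le1$. The weighted arithmetic--geometric mean inequality then gives $G\le f(a)e^{\lambda a}+f(-a)e^{-\lambda a}\le1$. If $\lambda\notin[0,1]$, then $G\to\infty$ for $b=0$ and $|a|\to\infty$. If $\theta\notin[0,1]$, take $a=0$ and $|b|\to\infty$.

(b) Put
\[
2z=\lambda a-\theta b,\qquad2w=(1-\theta)b-(1-\lambda)a,\qquad2m=(1-\lambda)a+\theta b.
\]
Then $a/2=m+z$ and $b/2=m+w$, and direct substitution gives
\begin{equation}
G=\frac{\sinh z\,\sinh w}{\cosh(a/2)\cosh(b/2)},\qquad(\lambda-\theta)m=(1-\lambda)z+\theta w.\label{eq:sinh}
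\end{equation}
Replacing $(\lambda,\theta)$ by $(1-\lambda,1-\theta)$ sends $(z,w)$ to $(-w,-z)$, which leaves $G$ unchanged. If $G>0$, we may assume that $z,w>0$. For $\lambda=\theta$, this contradicts the second identity.

(c) Let $\theta<\lambda$ and $z,w>0$. Then $m>0$, so $\cosh(m+z)\ge\cosh m\cosh z$, and similarly for $w$. Hence
\[
G\le\frac{\tanh z\tanh w}{\cosh^2m}\le\frac{zw}{\cosh^2m}.
\]
The second identity in (\ref{eq:sinh}) gives $4\theta(1-\lambda)zw\le(\lambda-\theta)^2m^2$, and the claim follows.

(d) Put $\alpha=f(a)f(-b)$, $\alpha'=f(-a)f(b)$, and $u=\lambda a-\theta b$. Since $\alpha-\alpha'=f(a)-f(b)$, the lower bound follows from $e^{\pm u}-1\ge\pm u$. For the upper bound, assume that $u\ge0$ and $G>0$. Then
\[
G=(\alpha e^u-\alpha')(1-e^{-u})\le(\alpha e^u-\alpha')u\le(\alpha-\alpha')u+\alpha u^2e^u.
\]
With $L=(a)_++(-b)_+$, we have $\alpha\le e^{-L}$ and $u\le tL$. The last term is therefore at most $t^2L^2e^{-L/2}\le3t^2$.
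\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its consequences}

By full counting statistics \cite{ehm}, $M_\theta(y|x)=\langle y|\Lambda_\theta(|x\rangle\langle x|)|y\rangle$. Here $\Lambda_\theta$ is the evolution obtained by multiplying the terms $A_k\rho A_k^\dagger$ and $A_k^\dagger\rho A_k$ in (\ref{eq:lindblad}) by $e^{-\theta b_k}$ and $e^{\theta b_k}$, respectively.

Fix $0<\lambda<1$ and a strictly positive distribution $\mu$, and put $r=1/(1-\lambda)$. Let $X_t$ follow this modified evolution from $X_0=\sum_x\mu(x)^{1-\lambda}|x\rangle\langle x|$, so that $\tr X_0^r=1$. The operator $X_t$ stays positive definite, because it dominates $V_tX_0V_t^\dagger$, where $V_t$ is the invertible no-jump propagator.

At a given time, diagonalize $X_t=\sum_im_i^{1-\lambda}|i\rangle\langle i|$. The eigenvalues of $X_t^r$ and $X_t^{r-1}$ are then $m_i$ and $m_i^\lambda$. Put $c^k_{ij}=|\langle j|A_k|i\rangle|^2$. The Hamiltonian term does not contribute to $\tr(X_t^{r-1}\dot X_t)$, so
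\begin{align*}
\frac1r\frac{d}{dt}\tr X_t^r
&=\sum_{k,i,j}c^k_{ij}\Big[f(-b_k)\big(e^{-\theta b_k}m_i^{1-\lambda}m_j^\lambda-m_i\big)+f(b_k)\big(e^{\theta b_k}m_j^{1-\lambda}m_i^\lambda-m_j\big)\Big]\\
&=\sum_{k,i,j}c^k_{ij}\,(m_i+m_j)\,G_{\lambda\theta}\big(\ln(m_j/m_i),\,b_k\big)\\
&\le g(\lambda,\theta)\tr\Big[X_t^r\sum_k\big(A_k^\dagger A_k+A_kA_k^\dagger\big)\Big]\le g(\lambda,\theta)\,\Gamma(t)\tr X_t^r.
\end{align*}
The instantaneous unitaries preserve $\tr X_t^r$. Integration therefore bounds the Schatten norm by $\Vert X_\tau\Vert_r\le e^{Ng(\lambda,\theta)}$.

The left side of (\ref{eq:norm}), with $M=M_\theta$, is the trace of $X_\tau$ times $\sum_y\mu'(y)^\lambda|y\rangle\langle y|$. The latter operator has Schatten $1/\lambda$-norm equal to $1$. H\"older's inequality gives (\ref{eq:norm}) with $B=Ng(\lambda,\theta)$, first for positive $\mu$ and then for all $\mu$ by continuity. Lemma~\ref{lem:factor} yields (\ref{eq:factor}).

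This factorization extends to $\lambda\in\{0,1\}$ by passing to convergent subsequences of $F$ and $R$, since $g(\lambda,\theta)\le\lambda g(1,\theta)+(1-\lambda)g(0,\theta)$. The value of $g$ can be approximated from below by evaluating (\ref{eq:g}) at rational $a,b$. Lemma~\ref{lem:code} now gives (\ref{eq:main}).

For real $\xi=(\lambda,\theta)\in[0,1]^2$, let $m=\lceil2+N+|q|+\nu\rceil$ and $\xi'=\lceil(m-1)\xi\rceil/m$, rounding each coordinate. Then $\xi'=(1-1/m)\xi+\zeta/m$ for some $\zeta\in[0,1]^2$. Each coordinate moves by at most $1/m$, and $g(\xi')\le g(\xi)+1/m$ by Lemma~\ref{lem:g}(a). The two corner inequalities give $|\kappa-\kappa'|\le|q|+\nu+O(1)$. Passing from $\xi'$ to $\xi$ in (\ref{eq:main}) therefore costs $O(1)$, while $K(\xi')\le4\ln m+O(1)$. This proves Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
With $s=\kappa-\kappa'$, we have $q=s+\delta_{\rm r}-\delta_{\rm f}$. Theorem~\ref{thm:main} becomes
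\[
(\lambda-\theta)s\le\theta\delta_{\rm r}+(1-\theta)\delta_{\rm f}+Ng(\lambda,\theta).
\]
For $u,v>0$, choose $\theta=u/(1+u+v)$ and $1-\lambda=v/(1+u+v)$. Lemma~\ref{lem:g}(c) gives $g\le C_*/(4uv)$, so
\[
s\le\delta_{\rm f}+\Big[v\delta_{\rm f}+\frac{C_*N}{4v}\Big]+\Big[u\delta_{\rm r}+\frac{C_*N(1+1/v)}{4u}\Big].
\]
We may assume that $N,\delta_{\rm f},\delta_{\rm r}>0$, by increasing them slightly and taking a limit. For $v=\frac12\sqrt{C_*N/\delta_{\rm f}}$, the first bracket equals $\sqrt{C_*N\delta_{\rm f}}$. The minimum of the second bracket over $u$ is
\[
\sqrt{\delta_{\rm r}\big(C_*N+2\sqrt{C_*N\delta_{\rm f}}\big)}\le\sqrt{\delta_{\rm r}}\big(\sqrt{C_*N}+\sqrt{\delta_{\rm f}}\big).
\]
This proves (\ref{eq:closed}). The inequalities of Theorem~\ref{thm:main} remain true when $\kappa'$ is replaced by $0$. The same argument then applies with $\delta_{\rm f}=\hat\nu$, and solving for $\delta_{\rm r}$ gives (\ref{eq:zurek}).
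\end{proof}

\begin{proof}[Proof of (\ref{eq:integral})]
Put $\mathbf m(x)=e^{-K(x|\PP^*)}$. By (\ref{eq:rational}) and H\"older's inequality,
\[
\sum_yM_\theta(y|x)\Big(\frac{\mathbf m(y)}{\mathbf m(x)}\Big)^\lambda\le2e^{Ng(\lambda,\theta)}\Big(\frac{\sum_y\tilde R(x|y)\mathbf m(y)}{\mathbf m(x)}\Big)^\lambda.
\]
As a function of $x$, the numerator on the right is a semimeasure that is lower semicomputable given $(\PP^*,\lambda,\theta)$. By the coding theorem \cite{livitanyi}, it is at most $e^{K(\lambda,\theta)+O(1)}\mathbf m(x)$.
\end{proof}

\subsection{Lower bounds in Theorems~\ref{thm:region}--\ref{thm:bath}}

\emph{Theorem~\ref{thm:region}.} Fix rational $\lambda,\theta$, divide (\ref{eq:main}) by $N$, and use (\ref{eq:achievable}). This gives (\ref{eq:region}) at rational points. The rounding $\xi\mapsto\xi'$ above, with $m\to\infty$, extends it to the whole square.

\emph{Theorem~\ref{thm:erase}.} The function $g_0$ is convex and positively homogeneous, and $g_0(1,0)=g_0(0,1)=s_*$. It is therefore finite for $\lambda,\theta\ge0$. Fix rational $\lambda,\theta\ge0$, and apply (\ref{eq:main}) at $(t\lambda,t\theta)$ for a small rational $t>0$. Drop the term with $\kappa'$, use Lemma~\ref{lem:g}(d), and divide by $tN$. As $N\to\infty$,
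\[
\lambda s\le\theta q/N+g_0(\lambda,\theta)+3t\max\{\lambda,\theta\}^2+o(1).
\]
Now let $t\to0$. The choice $(\lambda,\theta)=(1,0)$ gives $s\le s_*$. The choice $\theta=1$ gives $\liminf q/N\ge\Phi(s)$, since concavity allows the supremum in (\ref{eq:phi}) to be taken over rational $\lambda$. This proves (a).

For $\lambda\ge1$, parts (c) and (d) of Lemma~\ref{lem:g} give
\[
g_0(\lambda,1)\le\liminf_{t\to0}\,g(t\lambda,t)/t\le C_*(\lambda-1)^2/4.
\]
Taking $\lambda=1+2s/C_*$ in (\ref{eq:phi}) proves the inequality in (c).

\emph{Theorem~\ref{thm:bath}.} Here $M_\theta(y|x)=\sum_{c,c'}p(y,c'|x,c)\,\pi_c^{1-\theta}\pi_{c'}^\theta$. The left side of (\ref{eq:norm}) equals
\[
\sum_{x,c,y,c'}p(y,c'|x,c)\Big[\mu(x)\pi_c^{(1-\theta)/(1-\lambda)}\Big]^{1-\lambda}\Big[\mu'(y)\pi_{c'}^{\theta/\lambda}\Big]^\lambda.
\]
The matrix $p(y,c'|x,c)$ is doubly stochastic, so H\"older's inequality bounds this sum by $e^{\Delta_\pi(\lambda,\theta)}$. Lemmas~\ref{lem:factor} and~\ref{lem:code} give (a). The additivity and continuity of $\Delta_\pi$ then give the necessity of (\ref{eq:bathdual}).

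\section{ACHIEVABILITY}\label{app:achieve}

\subsection{Protocol construction}

To \emph{expose} a bit for time $t$ at gap $b$ means to run (\ref{eq:lindblad}) with the single operator $A=|0\rangle\langle1|$ on that bit, whose energy gap is $b/\beta$. This uses contact $t$. With $t'=1-e^{-t}$, the bit goes from $1$ to $0$ with probability $t'f(-b)$, and from $0$ to $1$ with probability $t'f(b)$. The heat is $b$ times the decrease of the bit. Here and below, heat is measured in units of $1/\beta$.

Let $\psi(u,v)=u\ln(u/v)-u+v\ge0$. Let $\mathcal W$ be the set of triples
\begin{equation}
(s,q,\delta)=\Big(aJ,\ bJ,\ \psi\big(J_+,f(a)f(-b)\big)+\psi\big(J_-,f(-a)f(b)\big)\Big),\label{eq:W}
\end{equation}
where $a,b\in\mathbb R$, $J_\pm>0$, and $J=J_+-J_-$. Such a triple describes a brief exposure of many bits, a fraction $f(a)$ of which are ones, with downward and upward fluxes $J_+$ and $J_-$. Its entries are the entropy removed, the heat, and the noise, each per unit of contact.

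\begin{lemma}\label{lem:cascade}
Let $(\bar s,\bar q,\bar\delta)$ be a finite convex combination of points of $\mathcal W$, and let $0<\eps<\bar s$. For large $N$, there are elementary protocols with contact at most $N$ such that the following holds for every string $x$ of $\lceil(\bar s-\eps)N/\ln2\rceil$ bits, padded with zeros. The all-zero output has probability $p(0|x)\ge e^{-(\bar\delta+\eps)N}$, and every trajectory from $x$ to $0$ has heat within $\eps N$ of $\bar qN$. If $\bar\delta=0$, then $p(0|x)\to1$ uniformly in $x$.
\end{lemma}

\begin{proof}
Let the combination have weights $w_i>0$ and parameters $a_i,b_i,J_{i\pm}$. After an arbitrarily small perturbation, we may take these to be computable. If $\bar\delta=0$, we keep $J_{i+}=f(a_i)f(-b_i)$ and $J_{i-}=f(-a_i)f(b_i)$. Put $f_i=f(a_i)$ and fix a small rational $t>0$.

\emph{One round.} A round of size $\ell$ acts on blocks of $n_i=\lfloor w_i\ell/t\rfloor$ bits. Each bit of block $i$ is exposed in turn for time $t$ at gap $b_i$, so the contact is at most $\ell$. Let $\mathcal X_\ell$ be the set of strings with $\lfloor f_in_i\rfloor$ ones in each block $i$. Let $\mathcal Y_\ell$ be the set of strings whose number of ones in each block $i$ is within $\ell^{2/3}$ of $(f_i-t'J_i)n_i$.

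Write $S(\cdot)$ and $D(\cdot\Vert\cdot)$ for binary entropy and relative entropy. As $\ell\to\infty$, Stirling's formula gives $\ln|\mathcal X_\ell|=h\ell+o(\ell)$ and $\ln|\mathcal Y_\ell|=(h-s_t)\ell+o(\ell)$, where
\[
h=\frac1t\sum_iw_iS(f_i),\qquad s_t=\frac1t\sum_iw_i\big[S(f_i)-S(f_i-t'J_i)\big].
\]
Every trajectory from $\mathcal X_\ell$ to $\mathcal Y_\ell$ has heat $q_t\ell+o(\ell)$, where $q_t=(t'/t)\sum_iw_ib_iJ_i$.

One way to reach $\mathcal Y_\ell$ is for exactly $\lfloor t'J_{i+}n_i\rfloor$ ones and $\lfloor t'J_{i-}n_i\rfloor$ zeros to change in each block. From any string in $\mathcal X_\ell$, this has probability $e^{-\delta_t\ell+o(\ell)}$, where
\[
\delta_t=\frac1t\sum_iw_i\Big[f_i\,D\Big(\frac{t'J_{i+}}{f_i}\Big\Vert\,t'f(-b_i)\Big)+(1-f_i)\,D\Big(\frac{t'J_{i-}}{1-f_i}\Big\Vert\,t'f(b_i)\Big)\Big].
\]
If $\bar\delta=0$, the windows defining $\mathcal Y_\ell$ are centered on the mean values, up to rounding. Chebyshev's inequality then bounds the probability of missing $\mathcal Y_\ell$ by $O(\ell^{-1/3})$.

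We have $S'(f_i)=a_i$ and $D(t'u\Vert t'v)=t\,\psi(u,v)+O(t^2)$, and $\psi$ is homogeneous of degree one. Hence $(s_t,q_t,\delta_t)\to(\bar s,\bar q,\bar\delta)$ as $t\to0$. In particular, $0<s_t<h$ for small $t$.

\emph{The sequence of rounds.} Fix a rational $r$ with $1-s_t/h<r<1$. Perform rounds of sizes $\ell_k=(1-r)r^kN$ for $k=0,1,\ldots$, as long as $\ell_k\ge\sqrt N$. There are $O(\ln N)$ rounds, and their sizes sum to $N-O(\sqrt N)$. Since $h-s_t<rh$, we have $|\mathcal Y_{\ell_k}|\le|\mathcal X_{\ell_{k+1}}|$ for every round when $N$ is large.

The system consists of $O(N)$ data bits and one flag bit per round. The flags start at zero and are never exposed. All sets of shorter strings are padded with zeros. An initial permutation maps the strings of $\lfloor\log_2|\mathcal X_{\ell_0}|\rfloor$ bits into $\mathcal X_{\ell_0}$. After round $k$, flag $k$ is flipped unless the data lie in $\mathcal Y_{\ell_k}$. A permutation of the data then maps $\mathcal Y_{\ell_k}$ into $\mathcal X_{\ell_{k+1}}$.

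After the last round, if no flag was flipped, only $O(\sqrt N)$ known positions can be nonzero. Expose each of them for time $\ln N$ at gap $\ln N$. Each ends at zero with probability at least $1-2/N$. The contact and the absolute heat of this step are $O(\sqrt N\ln N)$.

\emph{Accounting.} A trajectory that ends in the all-zero state has passed every test, so its heat is $q_tN+o(N)$. The probability of this output is at least $e^{-\delta_tN-o(N)}$, and it is $1-o(1)$ if $\bar\delta=0$. The inputs have $h(1-r)N/\ln2+o(N)$ bits, and the contact is at most $N+o(N)$.

Choose $t$ small, and then $r$ close to $1-s_t/h$, so that $h(1-r)$ is close to $\bar s$. Finally, run the construction with $N$ reduced by a small fixed fraction, which brings the contact below $N$. All permutations can be chosen lexicographically, so the protocol is computable from $N$ and finitely many fixed parameters.
\end{proof}

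An exposure can also be realized by swapping the bit with a fresh thermal bit, under the control of another thermal bit. Elementary protocols are therefore instances of the Hamiltonian model of Ref.~\cite{kolchinsky} as well.

\subsection{Achievability in Theorems~\ref{thm:region} and~\ref{thm:erase}}

We use the following counting fact. Let $\mathcal G$ be a nonempty finite set of pairs $(x,y)$ in which every $y$ that occurs has at least $d$ partners, and every $x$ that occurs has at least $d'$ partners. Then some pair in $\mathcal G$ has
\begin{equation}
\kappa\ge\ln(d/4),\qquad\kappa'\ge\ln(d'/4).\label{eq:count}
\end{equation}
Indeed, by Kraft's inequality, each condition fails for at most a quarter of the pairs.

\emph{Theorem~\ref{thm:region}.} Since $\sup_{u>0}[uz-\psi(u,v)]=v(e^z-1)$, we have
\[
\sup_{(s,q,\delta)\in\mathcal W}\,[\lambda s-\theta q-\delta]=g(\lambda,\theta)\qquad\text{for all }\lambda,\theta\in\mathbb R.
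\]
Let $\mathcal C$ be the closed convex hull of the triples obtained from $\mathcal W$ by increasing $\delta$. It lies in the half-space $\delta\ge0$, so it is the epigraph of a proper closed convex function, whose conjugate is $g(\lambda,\theta)$ at $(\lambda,-\theta)$. Such a function equals its biconjugate. By Lemma~\ref{lem:g}(a),
\[
\mathcal C=\big\{(s,q,\delta):\ \delta\ge\lambda s-\theta q-g(\lambda,\theta)\ \text{for all }\lambda,\theta\in[0,1]\big\}.
\]
Condition (\ref{eq:region}) thus says that $(\bar\kappa-\bar\kappa',\,\bar q,\,\bar\nu-\bar\kappa')\in\mathcal C$.

First suppose that $\bar\kappa>\bar\kappa'$. Approximate this point of $\mathcal C$ by a finite convex combination and apply Lemma~\ref{lem:cascade}. Up to arbitrarily small errors in the rates, this erases each of $e^{(\bar\kappa-\bar\kappa')N}$ inputs, with heat $\bar qN$ and noise at most $(\bar\nu-\bar\kappa')N$.

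Add a second register of $n$ bits, each exposed for a short rational time $t$ at gap $0$. Each bit changes with probability $u=(1-e^{-t})/2$, and no heat is produced. Every string has $e^{nS(u)+o(n)}$ partners at Hamming distance $\lfloor un\rfloor$, and it reaches each of them with probability $e^{-nS(u)+o(n)}$. Take $n=\lceil\bar\kappa'N/S(u)\rceil$. The added contact $nt$ is an arbitrarily small fraction of $N$, because $t/S(u)\to0$ as $t\to0$.

Let $\mathcal G$ consist of the pairs in which the first register goes from one of its inputs to zero and the second moves by distance $\lfloor un\rfloor$. Up to arbitrarily small errors in the rates, $d=e^{\bar\kappa N}$ and $d'=e^{\bar\kappa'N}$, every pair has noise at most $\bar\nu N$, and every trajectory joining a pair has heat $\bar qN$. After rescaling $N$ slightly, (\ref{eq:count}) shows that the tuple is achievable.

Next suppose that $\bar\kappa<\bar\kappa'$. By Lemma~\ref{lem:g}(b), the tuple $(\bar\kappa',\bar\kappa,-\bar q,\bar\nu+\bar q)$ also satisfies (\ref{eq:region}). Construct its protocol as above, reverse the order of the steps, and invert the permutations. Exposures obey detailed balance. Reversing a trajectory of heat $\hat q$ therefore multiplies its probability by $e^{-\hat q}$ and negates its heat. The reversed pairs have heat $\bar qN$ and noise at most $\bar\nu N$, up to arbitrarily small errors in the rates. Applying (\ref{eq:count}) to them gives the desired tuple.

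Finally, the set (\ref{eq:region}) is convex and contains $(1,0,0,1)$. Each of its tuples with $\bar\kappa=\bar\kappa'$ is thus a limit of tuples with $\bar\kappa>\bar\kappa'$. Achievability is preserved under limits, which completes the proof.

\emph{Theorem~\ref{thm:erase}(b).} The points of $\mathcal W$ with $\delta=0$ have $J=f(a)-f(b)$. Take the convex hull of their pairs $(aJ,bJ)$, and allow the first coordinate to decrease and the second to increase. By separation, the closure of this set is
\[
\{(s,q):\lambda s-\theta q\le g_0(\lambda,\theta)\text{ for all }\lambda,\theta\ge0\}=\{(s,q):s\le s_*,\ q\ge\Phi(s)\}.
\]
For $s<s_*$, some pair has $aJ>s$, so $\Phi(s)$ is finite. Being convex, $\Phi$ is continuous on $(-\infty,s_*)$. Hence some finite convex combination of these points has $\bar s>s$, $\bar q<\Phi(s)+\eps$, and $\bar\delta=0$. Lemma~\ref{lem:cascade} gives the claim.

\emph{Theorem~\ref{thm:erase}(c).} Choose $a>0$ to maximize $a^2f(a)f(-a)=(a/2)^2/\cosh^2(a/2)$, and put $v=f(a)f(-a)$, so that $a^2v=C_*$. For $b=a+u$ with small $u>0$, we have $J=f(a)-f(b)=vu+O(u^2)$. Every small $s>0$ has the form $s=aJ$, and (\ref{eq:phi}) gives
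\[
\Phi(s)\le bJ=s+uJ=s+s^2/C_*+O(s^3).
\]

\subsection{Achievability in Theorem~\ref{thm:bath}}

Consider the set of triples $(\bar\kappa-\bar\nu,\,\bar\kappa'-\bar\nu,\,\bar q)\in\mathbb R^3$ for which (\ref{eq:bathprimal}) has a solution $\rho,\sigma$. It is closed and convex. It is preserved by decreasing the first two coordinates or increasing the third. Its support function in the direction $(\lambda,1-\lambda,-\theta)$ is
\[
\max_\sigma\big[\lambda S(\sigma)-\theta E(\sigma)\big]+\max_\rho\big[(1-\lambda)S(\rho)-(1-\theta)E(\rho)\big]=\Delta_\pi(\lambda,\theta),
\]
by the Gibbs variational principle. The support function is finite only in directions with signs $(+,+,-)$, zeros allowed. It is continuous there, being a maximum over a compact set. The directions with $0<\lambda<1$ and $\theta\ge0$ therefore determine the set, and (\ref{eq:bathdual}) is equivalent to (\ref{eq:bathprimal}).

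Given $\rho$ and $\sigma$, let $T_\rho$ and $T_\sigma$ be type classes of the $N$-unit bath whose empirical distributions tend to $\rho$ and $\sigma$. Their sizes are $e^{NS(\rho)+o(N)}$ and $e^{NS(\sigma)+o(N)}$, and each state in $T_\rho$ has probability $e^{-NE(\rho)+o(N)}$ \cite{ct}. Take disjoint sets $\mathcal X$ and $\mathcal Y$ of logical states, of sizes $2^{\lceil\bar\kappa N/\ln2\rceil}$ and $2^{\lceil\bar\kappa'N/\ln2\rceil}$. Put
\[
L=\max\{|\mathcal X||T_\rho|,\ |\mathcal Y||T_\sigma|\}.
\]
Enlarge $\mathcal X\times T_\rho$ and $\mathcal Y\times T_\sigma$ to disjoint sets of $L$ joint basis states each, using only logical states outside $\mathcal X\cup\mathcal Y$. Let $U$ exchange the spans of these two sets through the $L\times L$ Fourier matrix and its inverse, and let it act as the identity elsewhere.

For $x\in\mathcal X$ and $y\in\mathcal Y$, the probability $p(y,c'|x,c)$ equals $1/L$ if $c\in T_\rho$ and $c'\in T_\sigma$, and it vanishes otherwise. Consequently,
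\begin{align*}
q&=N[E(\sigma)-E(\rho)]+o(N),\\
\nu&=NE(\rho)+\ln\frac{L}{|T_\rho||T_\sigma|}+o(N)=N\big[E(\rho)+\max\{\bar\kappa-S(\sigma),\,\bar\kappa'-S(\rho)\}\big]+o(N).
\end{align*}
Applying (\ref{eq:count}) to $\mathcal G=\mathcal X\times\mathcal Y$ gives (\ref{eq:achievable}). The protocol is specified by $\pi$ and a bounded number of integers of size $O(N)$, so $K(\PP)=O(\ln N)$.

\end{document}
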